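# A Direct Proof of No-gap Second-order Optimality Conditions for Optimal Control Problems with a Single State Constraint and Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bonnans and Hermant characterized quadratic growth for the optimal control of an ODE with a scalar control and a scalar state constraint of any finite order. We give a short direct proof of their theorem, with no second-order tangent sets and no reduced problem. We work at a stationary point satisfying the strengthened Legendre-Clebsch condition, with a regular and initially inactive constraint. When the order is at least two, each isolated point of the support of the multiplier must be interior to the contact set or be a reducible touch point. These hypotheses follow from the original ones and do not bound the number of junction points.

**Key-words:** Optimal control, state constraint, second-order optimality conditions, curvature term, quadratic growth.

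## 1 Introduction

Second-order necessary conditions for a pointwise state constraint contain a curvature term, see Kawasaki [13] and Cominetti [9]. Bonnans and Hermant [4] showed that, for a regular scalar problem with finitely many junctions, this term is a sum over the essential touch points. They also showed that the corresponding strict inequality is equivalent to quadratic growth. Their necessary condition combines Kawasaki's theorem, his formula for second-order tangent sets, the junction conditions of Jacobson et al. [12] and Maurer [14], and two density arguments. Their sufficient condition goes through a reduced problem, and needs the second derivative of a local maximum in $W^{2,\infty}$.

Later work treats more general problems, see Bonnans and Hermant [5], Bonnans, de la Vega and Dupuis [6], and Bonnans, Dupuis and Pfeiffer [2, 3]. The closest alternative proof that we know is the one in [6]. It avoids computing tangent sets by applying an abstract necessary condition to the radial critical directions of the reduced problem. It still needs the reduction, finitely many junctions, and a technical proof that these directions are dense. Christof and Wachsmuth [8] give short abstract no-gap theorems, but in each application their curvature functional remains to be computed.

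We prove the main results of [4], namely Theorems 3.1, 4.1 and 5.1 and Corollaries 3.1 and 3.2 in the numbering of the report, without any of this machinery. For necessity, we prescribe the function $t\mapsto g(y(t))$ and recover the control by the inverse function theorem. After a cutoff, a feasible function is given by one explicit formula: average the critical direction over a time $\varepsilon^2$, take a step $\varepsilon$, and subtract finitely many bumps. The averaging handles $L^2$ directions at once. For sufficiency, we evaluate the constraint at one shifted time near each touch point. In both cases the curvature term is the maximum of a parabola. We use neither non-tangentiality at entry and exit points, nor finiteness of the set of junctions. Strict complementarity is replaced by the weaker assumption (R) of section 2.2. Only one control and one constraint are considered.

Several ingredients are known, and we reprove them. Lemmas 2.1 and 3.1(i) and the contradiction scheme of section 4 are standard, see [4, 7]. The use of the constraint as a variable goes back at least to Jacobson and Lele [11]. Lemma 3.2 is the elementary one-dimensional case of Hedberg's approximation theorem [1, Chapter 9], and Lemma 5.1 belongs to the junction theory of [12, 14]. The shifted evaluation is the argument behind Glaeser's inequality [10]. Pricing feasible curves with the multiplier is the point of view of [8], and Wachsmuth and Walter [16] glue local corrections at nondegenerate maxima in a different problem.

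Section 2 sets the notation and expands the cost. Sections 3 and 4 prove the necessary and the sufficient condition. Section 5 combines them and recovers the statements of [4].

## 2 Framework

The problem, with $u(t)\in\mathbb R$ and $y(t)\in\mathbb R^n$, is

$$
\min \int_0^T \ell(u,y)\,dt+\phi(y(T))\quad\text{s.t.}\quad \dot y=f(u,y),\quad y(0)=y_0,\quad g(y(t))\le0\ \text{ on }[0,T].\tag{1}
$$

Assumption (A0) below is always in force. Our labels follow [4].

**(A0)** The mappings $\ell,\phi,f,g$ are $C^2$ with locally Lipschitz second derivatives, and $f$ is Lipschitz.

**(A1)** $g(y_0)<0$.

### 2.1 Expansion of the Cost

The state $y_u$ is a $C^1$ function of $u\in\mathcal U:=L^\infty(0,T)$, with values in $W^{1,\infty}$. Let $J(u)$ be the cost and $G(u):=g(y_u)$. We fix a feasible control $u$ and consider the property

$$
J(\tilde u)\ge J(u)+\alpha\|\tilde u-u\|_2^2\quad\text{for all feasible }\tilde u\text{ close enough to }u\text{ in }L^\infty.\tag{2}
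$$

For $\alpha=0$ it says that $u$ is a *local solution*. *Quadratic growth* means that it holds for some $\alpha>0$.

Put $y:=y_u$, $x:=G(u)$, and let $I:=\{t:x(t)=0\}$ be the *contact set*. Neighborhoods and interiors are relative to $[0,T]$. Derivatives written without arguments are evaluated along the reference trajectory. For $v\in L^2$, define $z_v$ and $h_v$ by

$$
\dot z_v=f_yz_v+f_uv,\qquad z_v(0)=0,\qquad h_v:=g_yz_v.\tag{3}
$$

The map $v\mapsto z_v$ is bounded from $L^2$ to $H^1$, hence compact from $L^2$ to $C[0,T]$.

As in the theorems of [4], a *Lagrange multiplier* $\eta$ is given. It is a finite nonnegative measure whose support $S$ lies in $I$, and

$$
DJ(u)v+\langle\eta,h_v\rangle=0\qquad\text{for all }v\in\mathcal U.\tag{4}
$$

With $H(u,y,p):=\ell(u,y)+pf(u,y)$, the costate is the solution of the linear equation

$$
p(t)=\phi_y(y(T))+\int_t^TH_y\,ds+\int_{(t,T]}g_y\,d\eta.\tag{5}
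$$

It is right continuous and of bounded variation. We introduce the continuous quadratic form on $L^2$

$$
Q(v):=\int_0^TD^2_{(u,y)}H\,(v,z_v)^2\,dt+\phi_{yy}\,(z_v(T))^2+\int_{[0,T]}g_{yy}\,(z_v)^2\,d\eta,\tag{6}
$$

and the *critical cone*

$$
C_{L^2}(u):=\{v\in L^2:\ h_v\le0\text{ on }I,\ \ h_v=0\text{ on }S\}.\tag{7}
$$

By (4), the last condition in (7) may be replaced by $DJ(u)v=0$, which is the definition in [4]. The next lemma shows that $Q$ is the Hessian of the Lagrangian $J+\langle\eta,G\rangle$.

**Lemma 2.1.** *We have $H_u=0$ a.e. Moreover, for $\|v\|_\infty\le1$ and $\xi:=y_{u+v}-y$,*

$$
\|\xi\|_\infty=O(\|v\|_2),\qquad\|\xi-z_v\|_\infty=O(\|v\|_2^2),\tag{8}
$$

$$
J(u+v)-J(u)=\tfrac12Q(v)-\langle\eta,G(u+v)\rangle+O(\|v\|_\infty\|v\|_2^2).\tag{9}
$$

*Proof.* Gronwall's lemma gives (8), since $|\dot\xi|\le C(|\xi|+|v|)$ and $\dot\xi-\dot z_v=f_y(\xi-z_v)+O(|v|^2+|\xi|^2)$. By (5) and Fubini's theorem,

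$$
\int_0^Tp\dot\xi\,dt=\phi_y\xi(T)+\int_0^TH_y\xi\,dt+\langle\eta,g_y\xi\rangle.
$$

Let $\Delta$ denote the increment from $(u,y)$ to $(u+v,y+\xi)$, with $p$ fixed. Since $\Delta\ell=\Delta H-p\dot\xi$ and $\langle\eta,x\rangle=0$,

$$
\Delta J+\langle\eta,G(u+v)\rangle=\int_0^T(\Delta H-H_y\xi)\,dt+(\Delta\phi-\phi_y\xi(T))+\langle\eta,\Delta g-g_y\xi\rangle.
$$

Expand each term to second order, and replace $\xi$ by $z_v$ using (8). The right-hand side becomes $\int_0^TH_uv\,dt+\frac12Q(v)+O(\|v\|_\infty\|v\|_2^2)$. Its linear part vanishes for all $v$ by (4), so $H_u=0$ a.e. and (9) follows. $\square$

### 2.2 Order of the Constraint and Touch Points

Set $g^{(0)}:=g$, and $g^{(j)}:=g_y^{(j-1)}f$ as long as $g^{(j-1)}$ does not depend on the control. The *order* $q$ is the first index for which $g^{(q)}$ does depend on it. We shall use two assumptions.

**(A2')** There is $\gamma>0$ such that $H_{uu}\ge\gamma$ a.e.

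**(A3')** The order $q$ is finite, $f$ and $g$ are $C^{q+1}$, and there is $\beta>0$ such that $|g_u^{(q)}(u(t),y(t))|\ge\beta$ a.e.

Under (A3'), differentiation in time and induction on $j$ give

$$
\frac{d^j}{dt^j}G(\tilde u)=g^{(j)}(\tilde u,y_{\tilde u}),\qquad h_v^{(j)}=g_y^{(j)}z_v+g_u^{(j)}v,\qquad j\le q,\tag{10}
$$

where $g_u^{(j)}\equiv0$ for $j<q$. If $g_u^{(1)}\equiv0$, then (A0) alone gives the first formula for $j\le2$ and the second for $j=1$.

A *touch point* is an isolated point $\tau$ of $I$ lying in $(0,T)$. It is *essential* if $\nu_\tau:=\eta(\{\tau\})>0$. It is *reducible* if $g_u^{(1)}\equiv0$, the function $\ddot x=g^{(2)}(u,y)$ is continuous at $\tau$ (for some representative of $u$), and $a_\tau:=-\ddot x(\tau)>0$. The set $\mathcal T_{red}$ of all reducible touch points is at most countable, and is empty if $q=1$. The *curvature term* is

$$
\Sigma(v):=\sum_{\tau\in\mathcal T_{red}}\nu_\tau\,\frac{\dot h_v(\tau)^2}{a_\tau}\ \in[0,+\infty].\tag{11}
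$$

Our only structural assumption is the following.

**(R)** If $q\ge2$, every isolated point of $S$ is either interior to $I$ or a reducible touch point.

## 3 Second-order Necessary Conditions

**Theorem 3.1.** *Assume (A1), (A3') and (R). If (2) holds for some $\alpha\ge0$, then*

$$
Q(v)+\Sigma(v)\ge2\alpha\|v\|_2^2\qquad\text{for all }v\in C_{L^2}(u).\tag{12}
$$

The assumptions of the theorem hold throughout this section. For $r\in\{2,\infty\}$, let $\mathcal W_r$ be the space of $h\in W^{q,r}(0,T)$ with $h(0)=\dots=h^{(q-1)}(0)=0$, normed by $\|h^{(q)}\|_r$. We first show that the value of the constraint can be prescribed.

**Lemma 3.1.** *(i) The map $v\mapsto h_v$ is an isomorphism from $L^r$ onto $\mathcal W_r$.*

*(ii) Let $v\in L^2$, and let $k_\varepsilon\in\mathcal W_\infty$ satisfy, as $\varepsilon\downarrow0$,*

$$
k_\varepsilon\to h_v\ \text{ in }\mathcal W_2,\qquad\varepsilon k_\varepsilon\to0\ \text{ in }\mathcal W_\infty.\tag{13}
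$$

*Then for small $\varepsilon$ there is $v_\varepsilon\in\mathcal U$ with $G(u+\varepsilon v_\varepsilon)=x+\varepsilon k_\varepsilon$, such that $\|\varepsilon v_\varepsilon\|_\infty\to0$ and $v_\varepsilon\to v$ in $L^2$.*

*Proof.* (i) By (10), the map is bounded into $\mathcal W_r$, and $h_v=h$ is equivalent to $v=(h^{(q)}-g_y^{(q)}z_v)/g_u^{(q)}$. Substituting this in (3) gives a linear ODE with bounded coefficients. It determines $z_v$, and hence $v$, continuously in terms of $h$.

(ii) By (10), $w\mapsto G(u+w)-x$ is a $C^1$ map from $\mathcal U$ to $\mathcal W_\infty$, with derivative $w\mapsto h_w$ at $0$. By (i), the inverse function theorem provides $v_\varepsilon$ with $\|\varepsilon v_\varepsilon\|_\infty\to0$. A first-order expansion of $g^{(q)}$, together with (8), gives

$$
\|G(u+w)-x-h_w\|_{\mathcal W_2}=o(\|w\|_2)\qquad\text{as }\|w\|_\infty\to0.
$$

Taking $w=\varepsilon v_\varepsilon$ and using (i), we get $\|v_\varepsilon-v\|_2\le C\|k_\varepsilon-h_v\|_{\mathcal W_2}+o(\|v_\varepsilon\|_2)$. Hence $v_\varepsilon\to v$ in $L^2$. $\square$

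**Lemma 3.2.** *Let $h\in\mathcal W_2$ and $F:=\{t:h(t)=\dots=h^{(q-1)}(t)=0\}$. There are smooth functions $\theta_\delta:[0,T]\to[0,1]$, each vanishing near $F$, such that $\theta_\delta h\to h$ in $\mathcal W_2$ as $\delta\downarrow0$.*

*Proof.* The set $F$ is closed and contains $0$. Let $d$ be the distance to $F$. Mollifying the indicator function of $\{d\ge\delta/2\}$ gives $\theta_\delta$, equal to $0$ near $F$ and to $1$ near $\{d\ge\delta\}$, with $|\theta_\delta^{(j)}|\le C\delta^{-j}$.

Up to a countable set, $U_\delta:=\{t\in[0,T]:0<d(t)<\delta\}$ is a disjoint union of intervals of length at most $\delta$, each with an endpoint in $F$. Poincaré's inequality on these intervals gives

$$
\|h^{(j)}\|_{L^2(U_\delta)}\le\delta^{q-j}\|h^{(q)}\|_{L^2(U_\delta)},\qquad j\le q.
$$

The $q$-th derivative of $(1-\theta_\delta)h$ is zero on $\{d\ge\delta\}$. It is also zero a.e. on $F$, where it is the derivative of the absolutely continuous function $h^{(q-1)}$ on part of its zero set. Leibniz' rule therefore yields $\|(1-\theta_\delta)h\|_{\mathcal W_2}\le C\|h^{(q)}\|_{L^2(U_\delta)}$. This tends to $0$ because $U_\delta\downarrow\emptyset$. $\square$

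We now build the feasible curve.

**Proposition 3.1.** *Let $v\in C_{L^2}(u)$, and suppose that $h:=h_v$ is nonpositive near each point of $S\setminus\mathcal T_{red}$. Then there are $k_\varepsilon\in\mathcal W_\infty$ satisfying (13) such that, for small $\varepsilon$,*

$$
x+\varepsilon k_\varepsilon\le0,\qquad-\langle\eta,x+\varepsilon k_\varepsilon\rangle\le\tfrac12\varepsilon^2\Sigma(v)+o(\varepsilon^2).\tag{14}
$$

*Proof.* 1) (Averaging). Extend $h$ by zero to $t<0$, which preserves its $H^q$ regularity, and set

$$
\bar h_\varepsilon(t):=\varepsilon^{-2}\int_{t-\varepsilon^2}^th(s)\,ds.
$$

Averaging commutes with differentiation, so $\bar h_\varepsilon\in\mathcal W_\infty$ and $\bar h_\varepsilon\to h$ in $\mathcal W_2$. By the Cauchy-Schwarz inequality,

$$
\varepsilon|\bar h_\varepsilon^{(q)}(t)|\le\|h^{(q)}\|_{L^2(t-\varepsilon^2,t)},\qquad|\bar h_\varepsilon(t)-h(t)|\le\varepsilon\|\dot h\|_{L^2(t-\varepsilon^2,t)}.
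$$

The two norms tend to $0$ uniformly in $t$. Thus $\bar h_\varepsilon$ satisfies (13), and

$$
x+\varepsilon\bar h_\varepsilon=x+\varepsilon h+o(\varepsilon^2)\quad\text{uniformly on }[0,T].\tag{15}
$$

2) (Feasibility). By (A1), $0\notin I$. Give each $\tau\in I$ a compact neighborhood $N_\tau\subset(0,T]$, so small that:

- (a) if $\tau\notin S$, then $N_\tau\cap S=\emptyset$;
- (b) if $\tau\in S\setminus\mathcal T_{red}$, then $h\le0$ on $N_\tau$;
- (c) if $\tau\in S\cap\mathcal T_{red}$, then $x(t)\le-\frac14a_\tau(t-\tau)^2$ on $N_\tau$.

Let $\chi_\tau:[0,T]\to[0,1]$ be smooth, supported in $N_\tau$ and equal to $1$ near $\tau$. By compactness, there are a finite set $E\subset I$ and an open set $V\supset I$ such that, at each point of $V$, some $\chi_\tau$ with $\tau\in E$ equals $1$. Define

$$
m_\tau:=\max_{N_\tau}\,(x+\varepsilon\bar h_\varepsilon)_+,\qquad k_\varepsilon:=\bar h_\varepsilon-\frac1\varepsilon\sum_{\tau\in E}m_\tau\chi_\tau.\tag{16}
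$$

Then $x+\varepsilon k_\varepsilon\le0$ on $V$ by construction. The same holds off $V$ for small $\varepsilon$, since $x$ is bounded away from zero there.

For any $\kappa>0$, the compact set $\{h\ge\kappa\}$ does not meet $I$. Hence $x+\varepsilon h\le\varepsilon\kappa$ on $[0,T]$ for small $\varepsilon$. With (15) this gives $m_\tau=o(\varepsilon)$, so $k_\varepsilon$ satisfies (13).

3) (Cost of the correction). Since $x=h=0$ on $S$, (15) and (16) give

$$
-\langle\eta,x+\varepsilon k_\varepsilon\rangle=\sum_{\tau\in E}m_\tau\langle\eta,\chi_\tau\rangle+o(\varepsilon^2).
$$

In case (a), $\langle\eta,\chi_\tau\rangle=0$. In case (b), $m_\tau=o(\varepsilon^2)$ by (15). In case (c), $\langle\eta,\chi_\tau\rangle=\nu_\tau$, and $h$ is $C^1$ with $h(\tau)=0$. If $x+\varepsilon h>0$ at a point $\tau+s\in N_\tau$, then $\frac14a_\tau s^2<\varepsilon\|\dot h\|_\infty|s|$, so $s=O(\varepsilon)$. Uniformly over such points,

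$$
(x+\varepsilon h)(\tau+s)=-\tfrac12a_\tau s^2+\varepsilon\dot h(\tau)s+o(\varepsilon^2)\le\varepsilon^2\frac{\dot h(\tau)^2}{2a_\tau}+o(\varepsilon^2).
$$

By (15), $m_\tau$ obeys the same bound. Summing over $E$ proves (14). $\square$

*Proof of Theorem 3.1.* Suppose first that $v$ satisfies the hypothesis of Proposition 3.1. Lemma 3.1(ii) turns $k_\varepsilon$ into feasible controls $u+\varepsilon v_\varepsilon$. By (2), (9) and (14),

$$
\alpha\varepsilon^2\|v_\varepsilon\|_2^2\le J(u+\varepsilon v_\varepsilon)-J(u)\le\tfrac12\varepsilon^2\big(Q(v_\varepsilon)+\Sigma(v)\big)+o(\varepsilon^2).
$$

Dividing by $\varepsilon^2$ and letting $\varepsilon\downarrow0$ gives (12).

Now let $v\in C_{L^2}(u)$ be arbitrary, and apply Lemma 3.2 to $h:=h_v$. By Lemma 3.1(i), $\theta_\delta h=h_{v^\delta}$ with $v^\delta\to v$ in $L^2$, and $v^\delta$ is critical because $\theta_\delta\ge0$. At $\tau\in S\cap\mathcal T_{red}$ we have $h(\tau)=0$, so the derivative of $\theta_\delta h$ there is $\theta_\delta(\tau)\dot h(\tau)$. Hence $\Sigma(v^\delta)\le\Sigma(v)$.

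We check that $v^\delta$ satisfies the hypothesis of Proposition 3.1. Let $\tau\in S\setminus\mathcal T_{red}$. If $\tau\in F$, then $\theta_\delta h=0$ near $\tau$. If $\tau\notin F$, then $q\ge2$ because $h(\tau)=0$. Moreover, some derivative of the $C^{q-1}$ function $h$ is nonzero at $\tau$, so $\tau$ is an isolated zero of $h$, and hence an isolated point of $S$. By (R) it is interior to $I$, so $\theta_\delta h\le0$ near $\tau$.

The first case now gives $Q(v^\delta)+\Sigma(v)\ge2\alpha\|v^\delta\|_2^2$, and we let $\delta\downarrow0$. $\square$

## 4 Second-order Sufficient Conditions

None of (A1), (A3') and (R) is needed here.

**Theorem 4.1.** *Assume (A2'). Then $u$ satisfies the quadratic growth condition if*

$$
Q(v)+\Sigma(v)>0\qquad\text{for all }v\in C_{L^2}(u)\setminus\{0\}.\tag{17}
$$

*Proof.* Otherwise there are feasible controls $u_i=u+\varepsilon_iv_i$, converging to $u$ in $L^\infty$, with $\varepsilon_i>0$, $\|v_i\|_2=1$ and $J(u_i)\le J(u)+o(\varepsilon_i^2)$. Set $x_i:=G(u_i)\le0$. By (9),

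$$
Q(v_i)-2\varepsilon_i^{-2}\langle\eta,x_i\rangle\le o(1).\tag{18}
$$

Along a subsequence, $v_i\rightharpoonup v$ in $L^2$, with $\|v\|_2\le1$. Put $h:=h_v$. Then $z_{v_i}\to z_v$ uniformly. By (8), $(y_{u_i}-y)/\varepsilon_i\to z_v$ and $(x_i-x)/\varepsilon_i\to h$ uniformly as well.

1) (The limit is critical). On $I$ we have $x_i-x\le0$, so $h\le0$ there. Since $Q(v_i)$ is bounded, (18) gives $\langle\eta,x_i\rangle=O(\varepsilon_i^2)$, whence $\langle\eta,h\rangle=0$. Therefore $h=0$ on $S$, and $v\in C_{L^2}(u)$.

2) (Touch points). Let $\tau\in\mathcal T_{red}$. By (10), $\dot x_i=g^{(1)}(y_{u_i})$ and $\ddot x_i=g^{(2)}(u_i,y_{u_i})$. Since $\dot x(\tau)=0$, it follows that $\dot x_i(\tau)/\varepsilon_i\to\dot h(\tau)$ and $\|\ddot x_i-\ddot x\|_\infty\to0$. As $\ddot x$ is continuous at $\tau$, Taylor's formula gives, for fixed $s\in\mathbb R$,

$$
0\ge x_i(\tau+\varepsilon_is)=x_i(\tau)+\varepsilon_i^2\big(\dot h(\tau)s-\tfrac12a_\tau s^2+o(1)\big).
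$$

The choice $s=\dot h(\tau)/a_\tau$ yields $\liminf\big(-2\varepsilon_i^{-2}x_i(\tau)\big)\ge\dot h(\tau)^2/a_\tau$. Since $x_i\le0$, we may discard the part of $\eta$ outside $\mathcal T_{red}$, and Fatou's lemma gives

$$
\liminf\big(-2\varepsilon_i^{-2}\langle\eta,x_i\rangle\big)\ge\Sigma(v).\tag{19}
$$

3) (Conclusion). Every term of $Q(v_i)$ other than $\int H_{uu}v_i^2$ contains a uniformly convergent factor $z_{v_i}$, and passes to the limit. By weak convergence and (A2'),

$$
Q(v_i)=Q(v)+\int_0^TH_{uu}(v_i-v)^2\,dt+o(1)\ge Q(v)+\gamma(1-\|v\|_2^2)+o(1).
$$

With (18) and (19), we obtain $Q(v)+\Sigma(v)+\gamma(1-\|v\|_2^2)\le0$. This contradicts (17) if $v\ne0$, and $\gamma>0$ if $v=0$. $\square$

## 5 No-gap Conditions

Theorems 3.1 and 4.1 together give the main result.

**Theorem 5.1.** *Let $u$ be feasible with Lagrange multiplier $\eta$, and assume (A0), (A1), (A2'), (A3') and (R). Then $u$ satisfies the quadratic growth condition if and only if (17) holds.*

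It remains to check that this covers the setting of [4], whose other assumptions are as follows.

**(A2)** There is $\gamma>0$ with $H_{uu}(\hat u,y(t),p(t^\pm))\ge\gamma$ for all $\hat u\in\mathbb R$ and all $t$.

**(A3)** The order $q$ is finite, the data are $C^{2q}$, and $|g_u^{(q)}(\hat u,y(t))|>\beta>0$ for all $\hat u\in\mathbb R$ and all $t$.

**(A4)** The set $I$ consists of finitely many touch points and finitely many *boundary arcs* (maximal intervals of positive length), and $x(T)<0$.

**(A5)** (i) A non-tangentiality condition holds at the endpoints of the boundary arcs; we do not use it. (ii) $\ddot x(\tau)<0$ at each essential touch point.

**(A6)** The interior of $I$ is contained in $S$.

**(A6')** Both endpoints of each boundary arc have a one-sided neighborhood, within the arc, that is contained in $S$.

Clearly (A2), (A3) and (A6) imply (A2'), (A3') and (A6'), respectively.

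**Lemma 5.1.** *Under (A2), $u$ has a representative that is continuous at every touch point $\tau$, and $\nu_\tau g_u^{(1)}(u(\tau),y(\tau))=0$.*

*Proof.* Since $H_u=0$ a.e., we may take $u(t)$ to be the minimizer of the strongly convex function $H(\cdot,y(t),p(t))$. Let $u^\pm$ minimize $\varphi^\pm:=H(\cdot,y(\tau),p(\tau^\pm))$. As $t\to\tau^\pm$,

$$
\gamma|u(t)-u^\pm|\le|H_u(u^\pm,y(t),p(t))|\to0.
$$

Thus $u(\tau^\pm)=u^\pm$ and $\dot x(\tau^\pm)=g^{(1)}(u^\pm,y(\tau))$. By (5), $\varphi^--\varphi^+=\nu_\tau g^{(1)}(\cdot,y(\tau))$. Since $x$ has a maximum at $\tau$,

$$
[\varphi^-(u^+)-\varphi^-(u^-)]+[\varphi^+(u^-)-\varphi^+(u^+)]=\nu_\tau\big(\dot x(\tau^+)-\dot x(\tau^-)\big)\le0.
$$

Both brackets are positive unless $u^+=u^-$, so $u$ is continuous at $\tau$. Differentiating $\varphi^--\varphi^+$ at the common minimizer gives the second claim. $\square$

For a finite set $\mathcal T$ of reducible touch points, possibly empty, the quadratic form of [4] is

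$$
\Omega_{\mathcal T}(v):=Q(v)-\sum_{\tau\in\mathcal T}\nu_\tau\frac{\big(g_y^{(1)}(y(\tau))z_v(\tau)\big)^2}{\ddot x(\tau)}.
$$

**Corollary 5.1** (Bonnans and Hermant [4]). *(i) Assume (A2'). If $\Omega_{\mathcal T}>0$ on $C_{L^2}(u)\setminus\{0\}$ for some such $\mathcal T$, then quadratic growth holds.*

*(ii) Assume (A1)-(A4), (A5)(ii) and (A6'), and let $\mathcal T$ be the set of essential touch points. Then $\mathcal T\subset\mathcal T_{red}$, and $\mathcal T=\emptyset$ if $q=1$. If $u$ is a local solution, then $\Omega_{\mathcal T}\ge0$ on $C_{L^2}(u)$. Quadratic growth holds if and only if $\Omega_{\mathcal T}>0$ on $C_{L^2}(u)\setminus\{0\}$.*

*Proof.* (i) By (10) and (11), $\Omega_{\mathcal T}\le Q+\Sigma$, so Theorem 4.1 applies.

(ii) If $q=1$, Lemma 5.1 and (A3) give $\mathcal T=\emptyset$. If $q\ge2$, Lemma 5.1 shows that $\ddot x=g^{(2)}(u,y)$ is continuous at touch points, so $\mathcal T\subset\mathcal T_{red}$ by (A5)(ii). In both cases $\Omega_{\mathcal T}=Q+\Sigma$.

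An isolated point of $S$ is an atom of $\eta$, and by (A6') it is not an endpoint of a boundary arc. By (A4), it is therefore interior to $I$ or an essential touch point. Thus (R) holds, and Theorems 3.1 and 5.1 apply. $\square$

**Remark 5.1.** Part (i) is the sufficiency statement of [4, Theorems 4.1 and 5.1]. Part (ii) contains their converses, as well as [4, Theorem 3.1 and Corollaries 3.1, 3.2].

## 6 Conclusion

The no-gap theorem of [4] follows from the expansion (9) and two matching estimates of $-\langle\eta,G(\tilde u)\rangle$: the upper bound (14) along an explicit feasible curve, and the lower bound (19) along feasible sequences.

Junction points may accumulate for constraints of order three, see Robbins [15], and this case was left open in [4, Remark 5.4]. Theorem 5.1 allows such accumulation provided that its assumptions, in particular (R), hold. For $q\ge2$, it does not cover an isolated point of $S$ that lies on the boundary of $I$ and is not a reducible touch point.
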